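# Stable Conjugate Duality from a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be real Banach spaces, and let $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be a lower semi-continuous convex function with $\phi(\cdot,0)\not\equiv+\infty$. Burachik, Jeyakumar and Wu proved that

$$\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y'}\{-\phi^*(-x^*,v)\},\quad\forall x^*\in X',$$

if and only if $\operatorname{Epi}\phi^*+(\{0\}\times Y'\times\mathbb R_+)$ is weak* closed. We prove this theorem by separating a polytope from the epigraph of $\phi$. The proof uses neither the Moreau-Rockafellar formula nor the biconjugation theorem, and it requires no separation in the dual space. It applies unchanged to Hausdorff locally convex spaces.

**Keywords:** conjugate duality, stable duality, closedness conditions, separation theorem.

**AMS Subject Classification:** 90C25, 49N15, 46N10.

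## 1 Introduction

A convex function $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ and a functional $x^*\in X'$ determine the minimization problem

$$\inf_{x\in X}\{\phi(x,0)+x^*(x)\} \tag{1.1}$$

and its conjugate dual

$$\sup_{v\in Y'}\{-\phi^*(-x^*,v)\}. \tag{1.2}$$

The duality is called *stable* if, for every $x^*$, the two values agree and the supremum is attained. Assume that $\phi$ is lower semi-continuous and that $p:=\phi(\cdot,0)$ is finite somewhere. For Banach spaces, Burachik, Jeyakumar and Wu [5, Theorem 3.1] showed that stability is then equivalent to the weak* closedness of $\operatorname{Epi}\phi^*+(\{0\}\times Y'\times\mathbb R_+)$. The difficulty of their theorem lies in the identity

$$\operatorname{Epi}p^*=\operatorname{cl}E,\qquad E:=\{(u,r)\in X'\times\mathbb R\mid \phi^*(u,v)\le r\text{ for some }v\in Y'\}. \tag{1.3}$$

In [5], an equivalent identity is obtained by quoting the Moreau-Rockafellar formula for the conjugate of a sum. The simplest earlier proof known to us is that of Boţ, Grad and Wanka [3] (see also [2]), which covers locally convex spaces. It applies the Fenchel-Moreau biconjugation theorem twice, first to $\phi$ and then, in the weak* topology, to the lower semi-continuous hull of $\inf_v\phi^*(\cdot,v)$. Grad and Jamneshan [6, Section 3] follow the same scheme for vector-valued functions. For conic linear programs, Khanh, Khoa and Mo [7, Theorems 3.1 and 6.1] prove closure identities of this kind by separating a point from the set whose closure is sought. They use an additional limiting argument to allow for a vertical hyperplane.

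Our aim is to prove (1.3), and with it the full theorem, directly from the strict separation theorem. Given $r>p^*(u)$ and a weak* neighbourhood of $u$, we write down a polytope lying below the graph of $\phi$. Any closed hyperplane that strictly separates it from $\operatorname{Epi}\phi$ yields a point $(w,r)\in E$ with $w$ in the given neighbourhood. Thus there is one separation, it takes place in the primal space, and no vertical case arises.

The statements below are known, as is the reduction of the theorem to (1.3); see [2, 3, 5]. The contribution is the proof of (1.3), which we have not seen elsewhere. Two of its ingredients are familiar. Excluding a vertical hyperplane by comparing two points on a vertical line is the classical way to produce an affine minorant [4, Proposition 1.10]. Working in finitely many directions to obtain a weak* estimate is a standard device of nonsmooth analysis, used for instance in the weak fuzzy sum rule [1].

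## 2 Preliminaries: Conjugates and Strict Separation

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces, for example Banach spaces. Their continuous duals $X'$ and $Y'$ carry the weak* topologies, and $\operatorname{cl}$ denotes weak* closure. The sets

$$\{w\in X'\mid |(w-u)(x_i)|<1,\ i=1,\dots,n\},\qquad n\ge1,\quad x_1,\dots,x_n\in X, \tag{2.1}$$

form a base of neighbourhoods of $u\in X'$. The bound $1$ is no restriction, because the $x_i$ can be rescaled.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is **proper** if $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$ is nonempty. Its **epigraph** is $\operatorname{Epi}f:=\{(x,t)\in X\times\mathbb R\mid f(x)\le t\}$, which is closed and convex when $f$ is lower semi-continuous and convex. The **conjugate** of a proper function $f$ is

$$f^*(u):=\sup_{x\in\operatorname{dom}f}\{u(x)-f(x)\}\in\mathbb R\cup\{+\infty\},\qquad u\in X'.$$

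The set $\operatorname{Epi}f^*$ is weak* closed, being the intersection of the closed half-spaces $\{(u,r)\mid u(x)-f(x)\le r\}$ over $x\in\operatorname{dom}f$. As in [5], "max" and "min" denote an attained supremum and infimum, whose values may be infinite.

The only result that we quote is the following form of the Hahn-Banach theorem.

**Lemma 2.1 (Strict Separation)** [8, Theorem 3.4(b)] *Let $C$ and $P$ be disjoint nonempty convex subsets of a real locally convex space, with $C$ closed and $P$ compact. Then there are a continuous linear functional $\ell$ and a number $s$ such that $\ell<s$ on $C$ and $\ell>s$ on $P$.*

## 3 Stable Conjugate Duality

We first prove the identity (1.3) and then deduce the duality theorem from it.

**Proposition 3.1** *Let $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and convex, and suppose that $p:=\phi(\cdot,0)$ is proper. Let $E$ be as in (1.3). Then $\operatorname{cl}E=\operatorname{Epi}p^*$.*

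**Proof.** Restricting the supremum that defines $\phi^*$ to $y=0$ gives

$$p^*(u)\le\phi^*(u,v),\qquad\forall (u,v)\in X'\times Y'. \tag{3.1}$$

Since $\operatorname{Epi}p^*$ is weak* closed, it follows that $\operatorname{cl}E\subset\operatorname{Epi}p^*$.

For the converse, fix $(u,r)\in X'\times\mathbb R$ with $p^*(u)<r$, and fix $x_1,\dots,x_n\in X$ with $n\geq 1$. We shall find $w$ in the neighbourhood (2.1) such that $(w,r)\in E$.

The affine function $a(x):=u(x)-r$ satisfies $a<p$ everywhere. Choose $x_0\in\operatorname{dom}p$, put $d:=p(x_0)-a(x_0)>0$, and consider the polytope

$$P:=\operatorname{conv}\big\{(z,0,a(z))\ \big|\ z=0\ \text{ or }\ z=x_0\pm d\,x_i,\ 1\le i\le n\big\}\subset X\times Y\times\mathbb R.$$

It is compact. Each of its points has the form $(x,0,a(x))$, so it does not meet $\operatorname{Epi}\phi$. Lemma 2.1 gives $w\in X'$, $v\in Y'$ and $\lambda,s\in\mathbb R$ such that $\ell(x,y,t):=w(x)+v(y)-\lambda t$ satisfies

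$$\ell<s\ \text{ on }\operatorname{Epi}\phi,\qquad \ell>s\ \text{ on }P. \tag{3.2}$$

The point $(x_0,0,a(x_0))$ lies in $P$, as the midpoint of two of the listed points. Comparing it with $(x_0,0,p(x_0))\in\operatorname{Epi}\phi$ in (3.2) gives $\lambda d>0$. After dividing by $\lambda$, we may assume that $\lambda=1$.

The first inequality in (3.2) now gives $\phi^*(w,v)\le s$. The second, at $(0,0,-r)\in P$, gives $s<r$. Hence $(w,r)\in E$.

Finally, (3.2) at $(x_0,0,p(x_0))$ and at the points of $P$ with $z=x_0\pm d\,x_i$ gives

$$w(x_0)-p(x_0)<s<w(x_0)-a(x_0)\pm d\,(w-u)(x_i).$$

So $-d<\pm d\,(w-u)(x_i)$ for both signs, that is, $|(w-u)(x_i)|<1$ for every $i$.

Therefore $(u,r)\in\operatorname{cl}E$ whenever $r>p^*(u)$. Letting $r$ decrease to $p^*(u)$ shows that $\operatorname{Epi}p^*\subset\operatorname{cl}E$. □

**Theorem 3.1 (Stable Conjugate Duality)** *Let $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex, with $\inf_{x\in X}\phi(x,0)<+\infty$. Then (i) and (ii) are equivalent:*

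(i) $\displaystyle\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y'}\{-\phi^*(-x^*,v)\}$ *for every* $x^*\in X'$.

(ii) *The set* $\operatorname{Epi}\phi^*+(\{0\}\times Y'\times\mathbb R_+)$ *is weak\* closed.*

**Proof.** The function $p=\phi(\cdot,0)$ is proper. We show that each statement is equivalent to $E=\operatorname{Epi}p^*$.

Up to the order of the coordinates, the set in (ii) is $E\times Y'$. So (ii) holds exactly when $E$ is weak* closed. By Proposition 3.1, this means that $E=\operatorname{Epi}p^*$.

With $u=-x^*$, statement (i) reads

$$p^*(u)=\min_{v\in Y'}\phi^*(u,v),\qquad\forall u\in X'.$$

By (3.1), this equality is automatic when $p^*(u)=+\infty$, and otherwise it is equivalent to $(u,p^*(u))\in E$. The set $E$ is contained in $\operatorname{Epi}p^*$, and a point of $E$ stays in $E$ when its last coordinate is increased. Hence (i) also means that $E=\operatorname{Epi}p^*$. □

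**Remark 3.1** For comparison, the biconjugation proof of Proposition 3.1 introduces $h:=\inf_v\phi^*(\cdot,v)$ and its weak* lower semi-continuous hull $\bar h$, and has four steps.

1. The Fenchel-Moreau theorem on $X\times Y$ gives $h^*=p$.
2. One checks that $\bar h$ is convex and proper, and that $\bar h^*=h^*$.
3. The dual of $X'$ with its weak* topology is identified with $X$, and the Fenchel-Moreau theorem on $X'$ gives $p^*=\bar h$.
4. One checks that $\operatorname{Epi}\bar h=\operatorname{cl}E$.

Each use of the Fenchel-Moreau theorem rests in turn on Lemma 2.1 and on a further argument for vertical hyperplanes (see [4, Theorem 1.11]). The proof above replaces all of this by one use of Lemma 2.1 and the evaluation of $\ell$ at explicit points of $P$. The point over $x_0$ makes the hyperplane non-vertical, the point over $0$ bounds its constant term, and the points over $x_0\pm d\,x_i$ control its slope. The convexity of $E$ is never invoked.

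The Moreau-Rockafellar formula, which is the starting point in [5], now follows as a consequence. So does the stable Fenchel-Rockafellar theorem [5, Theorem 3.2].

**Corollary 3.1 (Moreau-Rockafellar Formula and Stable Fenchel-Rockafellar Duality)** *Let $A:X\to Y$ be continuous and linear, with adjoint $A^*$. Let $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and convex, with $A(\operatorname{dom}f)\cap\operatorname{dom}g\neq\emptyset$. Put*

$$S:=\operatorname{Epi}f^*+\{(A^*v,t)\mid (v,t)\in\operatorname{Epi}g^*\}.$$

*Then $\operatorname{Epi}(f+g\circ A)^*=\operatorname{cl}S$. Moreover, $S$ is weak\* closed if and only if*

$$\inf_{x\in X}\{f(x)+g(Ax)+x^*(x)\}=\max_{v\in Y'}\{-f^*(A^*v-x^*)-g^*(-v)\},\qquad\forall x^*\in X'.$$

**Proof.** The function $\phi(x,y):=f(x)+g(Ax+y)$ is lower semi-continuous and convex, and $p=f+g\circ A$ is proper. The substitution $z=Ax+y$ gives $\phi^*(u,v)=f^*(u-A^*v)+g^*(v)$, and hence $E=S$. The first assertion is therefore Proposition 3.1. The second is Theorem 3.1, with $v$ replaced by $-v$ in the maximum. □

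## References

[1] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

[2] R. I. Boţ, *Conjugate Duality in Convex Optimization*, Springer, Berlin, 2010.

[3] R. I. Boţ, S.-M. Grad and G. Wanka, Generalized Moreau-Rockafellar results for composed convex functions, *Optimization*, 58(7) (2009), 917–933.

[4] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[5] R. S. Burachik, V. Jeyakumar and Z.-Y. Wu, Necessary and sufficient conditions for stable conjugate duality, *Nonlinear Anal.*, 64(9) (2006), 1998–2006. Theorem numbers refer to the preprint version.

[6] S.-M. Grad and A. Jamneshan, A perturbational duality approach in vector optimization, arXiv:1807.02666 (2018).

[7] P. D. Khanh, V. V. H. Khoa and T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390 (2026).

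[8] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.
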